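# A Sharp Threshold for Equilibria in Undirected Reputation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** D. Avis, K. Iwama and D. Paku introduced the *add-delete-model*, a PageRank game on undirected graphs in which a player may drop her links and may add one link with the consent of its other endpoint. They showed that a connected graph which is an equilibrium for every jump probability $\alpha$ is complete, and asked whether other connected equilibria exist. We determine how far their theorem can be strengthened when the jump distribution is uniform. If $\alpha\le 1/n$, then the complete graph is the only connected equilibrium on $n$ vertices. The constant $1$ is best possible: for every $\varepsilon>0$, all sufficiently large $n$ and every $\alpha$ with $(1+\varepsilon)/n\le\alpha\le1-\varepsilon$, there is an equilibrium made of two cliques that share a vertex. We also show that if deletions are forbidden, connected non-complete equilibria first appear when $\alpha$ has order $n^{-3}$.

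## 1 Introduction

The PageRank of Brin and Page [4] is the stationary distribution of a random walk which, at each step, jumps with probability $\alpha$ to a vertex drawn from a distribution $q$. Hopcroft and Sheldon [7] made it the payoff of a game in which the vertices of a directed graph choose their outlinks. Avis, Iwama and Paku [1] carried the game over to undirected graphs. In their add-delete-model a link can be cut by either endpoint, but it is created only if both endpoints gain.

In [1, Theorem 5.3] it is shown that the complete graph is the only connected graph that is an equilibrium for all $\alpha$. The proof fixes the graph and lets $\alpha$ tend to $0$. PageRank then becomes proportional to degree, so every missing edge is eventually wanted by both of its endpoints. The argument does not say how small $\alpha$ has to be. The authors leave open whether a connected non-complete graph can be an equilibrium for any value of $\alpha$, even for uniform $q$.

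**Motivation.** A ranking system uses one value of $\alpha$, chosen before the network forms. It is therefore natural to ask which single values of $\alpha$ force a connected equilibrium on $n$ players to be complete. For uniform $q$ we show that this guarantee ends at $\alpha=(1+o(1))/n$.

This is far outside the range in which PageRank is close to degree. If two cliques of linear size are joined by one edge and $\alpha=1/n$, the walk almost always jumps before it crosses that edge. Such bottlenecks are removed by the players' freedom to *delete* links.

**Outline of the paper.** Throughout, $q$ is uniform. Section 2 gives the model and a formula for the effect of a move. In Section 3 we prove the main result: for every $n$, a connected non-complete equilibrium requires $\alpha>1/n$. We first show that a vertex with the largest PageRank per link forms a clique with its neighbours. We then find a member of this clique who gains by cutting all of her links to the rest of the graph.

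In Section 4 we give a matching construction, valid for $(1+\varepsilon)/n\le\alpha\le1-\varepsilon$ and large $n$. This also answers the question of [1]. In Section 5 we treat the variant of [1] without deletions, where the corresponding threshold has order $n^{-3}$. So an argument that uses only additions, as the one in [1] does, must miss the true threshold by a factor of order $n^2$.

**Related work.** For the directed game, Chen et al. [5] found equilibria that depend on $\alpha$. For undirected graphs, [1] gives such examples when deletions are forbidden and notes that deletions destroy them.

Boldi, Furia and Vigna [3] showed that, for every $\alpha$, a new undirected edge can lower the PageRank of an endpoint. They also obtained a monotonicity result for each fixed graph and small $\alpha$, again by a limiting argument. Boldi, D'Ascenzo, Furia and Vigna [2] proved that in a connected graph at least one endpoint of a new edge gains, and described which one does in terms of the PageRank flow along the edge. Our Lemmas 2.1 and 2.2 are criteria of this kind, written with the potentials of [7].

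Link formation by mutual consent goes back to Jackson and Wolinsky [9], and Istrate and Bonchiş [8] study it for other centralities. The maximum principle, the replacement of a clique by a star, and the energy estimates used below are standard tools for electrical networks; see [6] for background.

## 2 Preliminaries

### 2.1 PageRank values

Let $G=(V,E)$ be a simple graph with $n$ vertices, none of them isolated. Let $\Gamma(v)$ be the set of neighbours of $v$ and $d_v=|\Gamma(v)|$. We write $e_v$ for a unit vector and $\mathbf 1_X$ for the indicator vector of $X$. For $0<\alpha<1$ put
$$\beta=1-\alpha,\qquad \lambda=1/\beta,\qquad \gamma=\alpha/\beta=\lambda-1 .$$
To an edge $st$ we associate the matrix
$$
\begin{aligned}
E_{st}=E_{ts}&=(e_s-e_t)(e_s-e_t)^T+\gamma(e_se_s^T+e_te_t^T)\\
&=\lambda(e_s-\beta e_t)(e_s-\beta e_t)^T+(\lambda-\beta)e_te_t^T .
\end{aligned}\tag{1}
$$
Let $M=\sum_{st\in E}E_{st}$, so that $(Mf)_s=\lambda d_sf_s-\sum_{t\in\Gamma(s)}f_t$. The PageRank equations for uniform $q$ say that
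$$\pi_v=\frac\gamma n\,d_vy_v,\qquad\text{where } My=\mathbf 1 .$$
Thus $y_v$ is, up to scale, the PageRank of $v$ per link.

The matrix $M$ is symmetric, with nonpositive off-diagonal entries and positive row sums. Any such matrix is positive definite and has a nonnegative inverse, and the same holds for its principal submatrices. We refer to this as the *maximum principle*.

Fix a vertex $v$ of degree $d$. The *potential* $\phi_w$ is the probability that the walk from $w$ visits $v$ before it jumps. With the return probability $\rho=\frac\beta d\sum_{i\in\Gamma(v)}\phi_i$, we have $\phi_v=1$ and
$$M\phi=\lambda d(1-\rho)e_v .\tag{2}$$
For $w\ne v$ define
$$u_w=\beta-\phi_w,\qquad \eta_w=y_w/y_v,\qquad \xi_w=\beta-\eta_w,$$
and let
$$U=\sum_{i\in\Gamma(v)}u_i,\qquad \kappa=\beta^2-\rho=\beta U/d .$$
We have $0\le u_w\le\beta$, and $u_w>0$ if $w\notin\Gamma(v)$. The maximum principle applied to $y-y_v\phi$ gives $\eta_w\ge\phi_w$, that is, $\xi_w\le u_w$.

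Let $R$ be the inverse of the matrix obtained from $M$ by removing row and column $v$. Let $d^-$ be the degree vector of $G-v$. On $V\setminus\{v\}$ we have $R^{-1}\phi=\mathbf 1_{\Gamma(v)}$ and $R^{-1}\mathbf 1=\gamma d^-+\lambda\mathbf 1_{\Gamma(v)}$. Hence
$$\phi=R\mathbf 1_{\Gamma(v)},\qquad u=\alpha Rd^-,\qquad U=\alpha\sum_{w\ne v}d^-_w\phi_w .\tag{3}$$
The maximum principle on $V\setminus\{v,a\}$ gives
$$R_{aw}\le R_{aa},\qquad \phi_aR_{aw}\le R_{aa}\phi_w .\tag{4}$$

### 2.2 The add-delete-model

In a *move*, a player deletes any set of her edges and adds at most one edge to a non-neighbour. As in [1], she must be left with at least one edge. The move is *improving* if her PageRank, and that of her new neighbour if there is one, is strictly larger in the resulting graph than in $G$. A graph with no improving move is an *equilibrium*.

We say that $v$ *refuses* a non-neighbour $a$ if adding the edge $va$, with no other change, does not increase $\pi_v$. In an equilibrium, one of any two non-adjacent vertices refuses the other.

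**Lemma 2.1.** *Let $G'$ be another graph on $V$ without isolated vertices, and let primes refer to $G'$. Put $\epsilon_{st}=1$ for added edges and $\epsilon_{st}=-1$ for deleted edges. Then $\pi'_v-\pi_v$ has the sign of*
$$\sum_{vt}\epsilon_{vt}\,(\kappa'-u'_t\xi_t)\;-\;\frac\beta{y_v}\sum_{st:\ s,t\ne v}\epsilon_{st}\,\phi'^TE_{st}\,y ,\tag{5}$$
*where the sums run over the changed edges.*

*Proof.* Multiply $M'y'=\mathbf 1=M'y-\sum\epsilon_{st}E_{st}y$ by $\beta\phi'^T$ and use (2). This gives
$$(1-\rho')(d'y'_v-dy_v)=(1-\rho')(d'-d)y_v-\beta\sum\epsilon_{st}\phi'^TE_{st}y .$$
Now $d'-d=\sum\epsilon_{vt}$, and (1) gives $\beta\phi'^TE_{tv}y=y_v(u'_t\xi_t+1-\beta^2)$. ∎

**Lemma 2.2.** *The vertex $v$ refuses a non-neighbour $a$ if and only if*
$$u_a\big((d+1)\xi_a-u_a\big)\ge(\beta+R_{aa})\,U .\tag{6}$$
*In that case*
$$u_a\xi_a\ge\kappa+u_a\eta_a/d .\tag{7}$$

*Proof.* Let $G'=G+va$. Comparing the equations for $\phi$ and $\phi'$ gives $\phi'=\phi+\lambda u'_aRe_a$. Therefore $u'_a=u_a/(1+\lambda R_{aa})$, and by (3),
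$$(d+1)\kappa'=\beta(U-\lambda u'_a\phi_a+u'_a)=\beta U+u_au'_a .$$
By Lemma 2.1, refusal means $\kappa'\le u'_a\xi_a$, which is (6).

By (3) and (4), $R_{aa}U\ge u_a\phi_a$. The left side of (6) equals $du_a\xi_a-u_a(\eta_a-\phi_a)$, and $\beta U=d\kappa$. This gives (7). ∎

## 3 Small Jump Probabilities

This section establishes the lower bound.

**Theorem 3.1.** *Let $q$ be uniform and $0<\alpha\le1/n$. A connected graph on $n$ vertices is an equilibrium in the add-delete-model if and only if it is complete.*

In a complete graph all $\xi_t$ are negative, so no deletion is improving by Lemma 2.1. For the converse, we assume that $G$ is a connected non-complete equilibrium and derive a contradiction. Since $\gamma\le1/(n-1)$, we have $\gamma d_w\le1$ for every $w$. Thus $M\mathbf 1\le\mathbf 1$, and so $y\ge\mathbf 1$.

### 3.1 Consequences of refusal

**Lemma 3.2.** *If $w$ refuses $a$, then $y_w-y_a>1/(1+\alpha d_w)$.*

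*Proof.* Take potentials with respect to $w$, and let $d=d_w$ and $\Phi=\sum_{s\in V}\phi_s$. By (2), $\Phi=y^TM\phi=\lambda d(1-\rho)y_w$. From (7) and $0<u_a\le\beta$ we get $d\xi_a-\eta_a\ge\lambda d\kappa$. After multiplication by $y_w$ this reads
$$\lambda d\,y_w-(d+1)y_a\ge\Phi .$$
As $d\le n-2$, we have $\lambda d<d+1$. So $y_w-y_a>\Phi/(d+1)$.

Summing the coordinates of (2) gives
$$\sum_{i\in\Gamma(w)}(1-\phi_i)=\sum_{s\ne w}\gamma d_s\phi_s .$$
For $s\in\Gamma(w)$ we use $\gamma d_s\phi_s=\alpha\sum_{t\in\Gamma(s)}\phi_t\le\alpha\Phi$. For the other $s$ we use $\gamma d_s\phi_s\le\phi_s$. The result is $d+1\le(1+\alpha d)\Phi$. ∎

From now on $v$ is a vertex that maximizes $y$. Let $Y=y_v$, $d=d_v$ and $C=\Gamma(v)\cup\{v\}$. By Lemma 3.2 nobody refuses $v$, so $v$ refuses every vertex outside $C$. Lemma 3.2 and the equation $(My)_v=1$ give, for every $a\notin C$,
$$\sum_{c\in C}(Y-y_c)=1-\gamma dY\le1-\alpha d\le\frac1{1+\alpha d}<Y-y_a .\tag{8}$$

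**Lemma 3.3.** *The set $C$ is a clique.*

*Proof.* Let $x_s=Y-y_s\ge0$. Suppose that $w,w'\in\Gamma(v)$ are non-adjacent, and that $w$ refuses $w'$. Then $x_{w'}-x_w>1-\alpha d_w$ by Lemma 3.2, while $x_{w'}+x_w\le1-\alpha d$ by (8). So $i=d_w-d$ is positive and $x_w<\alpha i/2$.

The vertex $w$ has at most $d-1$ neighbours in $C$, and hence at least $i+1$ outside $C$. The equation $(My)_w=1$ and (8) give
$$1-\alpha d_w\ \ge\ 1-\gamma d_wy_w=\sum_{s\in\Gamma(w)}(x_s-x_w)\ >\ \frac{i+1}{1+\alpha d}-\frac{\alpha d_w\,i}2\ \ge\ \frac1{1+\alpha d}.$$
The last step uses $\alpha d\le\alpha d_w\le1$. This is impossible, since $1-\alpha d_w<1-\alpha d\le 1/(1+\alpha d)$. ∎

In particular $C\ne V$, so $\alpha\le1/(d+2)$.

**Lemma 3.4.** *With potentials taken with respect to $v$, every $a\notin C$ satisfies*
$$(1-\beta\phi_a)(1-\beta\eta_a)\ge1-\rho .$$

*Proof.* We drop the subscript $a$. The left side equals $u\xi+(1-\beta^2)(1-\phi\eta)$ and the right side equals $\kappa+1-\beta^2$. By (7) and $1-\beta^2\le 2\alpha$, it suffices to show that $s=u/\phi$ is at least $2\alpha d$.

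Let $p=\alpha(d-1)$. Since $C$ is a clique, (3) gives $\kappa\ge p\rho=p(\beta^2-\kappa)$. Using (7), $\xi\le u$ and $\eta\ge\phi$, we obtain
$$(1+p)(u^2-u\phi/d)\ge(1+p)\kappa\ge p\beta^2=p(u+\phi)^2 .$$
Hence $s\ge2p+1/d+p/s$. If $s<2\alpha d$, this yields
$$s\ge2p+\frac{d+1}{2d}\ge2p+\frac2{d+2}\ge2\alpha d,$$
a contradiction. ∎

### 3.2 The boundary of the clique

For $c\in C$ let $J_c=\Gamma(c)\setminus C$ and $j_c=|J_c|$. Let $\langle f\rangle_c$ be the average of $f$ over $J_c$, or $0$ if $J_c$ is empty. Put
$$g=\gamma d,\qquad \Delta=\lambda d+1,\qquad \theta_c=\frac{\lambda j_c}{\Delta+\lambda j_c}=\frac{j_c}{d+\beta+j_c},\qquad \Theta=g+\sum_{c\in C}\theta_c .$$
The number $\Theta$ measures how easily the walk leaves $C$. We will see that the refusals of $v$ force $\Theta<1$, and that this makes a deletion profitable.

The matrix $Q=M+\mathbf 1_C\mathbf 1_C^T$ satisfies the maximum principle because $C$ is a clique. For $c\in C$,
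$$(Qf)_c=\Delta f_c+\lambda\sum_{a\in J_c}(f_c-\beta f_a).\tag{9}$$
Let $\psi=\Delta Q^{-1}\mathbf 1_C$ and $K=\Delta-\sum_{c\in C}\psi_c$. Then $0\le\psi\le\mathbf 1$ and $\psi_v=1$. Since $Me_v=\Delta e_v-\mathbf 1_C$, we have
$$M\psi=K\mathbf 1_C,\qquad M(\psi+Ke_v)=K\Delta e_v .\tag{10}$$
Let $y_0=1/(1+g)$, which is less than $Y$, and let $m=y_0/(Y-y_0)$. For $c\in C$ and $a\notin C$ define
$$k_c=1-\psi_c,\qquad k_a=1-\beta\psi_a,\qquad \chi_c=\frac{Y-y_c}{Y-y_0},\qquad \chi_a=\frac{Y-\beta y_a}{Y-y_0}.$$
Finally let $P=(1+m)(1+\beta/d)$.

**Lemma 3.5.** *For all $c\in C$ and $a\notin C$:*

(a) *$k_c=\theta_c\langle k\rangle_c$ and $\chi_c=\theta_c\langle\chi\rangle_c$. Moreover $K=g+\sum_{c\in C}k_c$ and $m=g+\sum_{c\in C}\chi_c$.*

(b) *$0\le\chi_c<\chi_a\le k_a\le1$.*

(c) *$\chi_a(k_a+K)\ge KP$.*

*Proof.* (a) On $C$ we have $Q\psi=\Delta$. The vector $Qy$ is also constant on $C$, and its value at $v$ is $\Delta Y$. The first two identities now follow from (9). The third follows from $\Delta=g+|C|$. The fourth follows from the equality in (8) and $1-gy_0=y_0$.

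(b) The inequality $\chi_c<\chi_a$ follows from (8). Let $f$ equal $y_0$ on $C$ and $\lambda y_0$ elsewhere. Then $Qf=\Delta y_0$ on $C$. A vertex $a\notin C$ has at most $n-2$ neighbours, at most $d$ of them in $C$. Hence
$$(Qf)_a=y_0\big(\lambda\gamma d_a+\gamma|\Gamma(a)\cap C|\big)\le y_0\Big(\frac{n(n-2)}{(n-1)^2}+g\Big)\le1=(Qy)_a .$$
The maximum principle gives $y\ge f+(Y-y_0)\psi$. At $a$ this says $\chi_a\le k_a$.

(c) Comparing (10) with (2) gives
$$\phi_a=\frac{\psi_a}{1+K},\qquad 1-\rho=\frac{K(1+\beta/d)}{1+K}.$$
Also $1-\beta\eta_a=\chi_a/(1+m)$. Substitute these into Lemma 3.4. ∎

Let $\omega$ be the positive solution of $K\omega(1+\omega)=1+m$. Put $r=K\omega^2$ and $\sigma=1-\Theta$.

**Lemma 3.6.** *We have $\sigma>0$, $\ 1/\omega\le25/24$ and $\ 1/r\le1+7\sigma/4$. Moreover $k_a\ge\omega K$ for every $a\notin C$.*

*Proof.* Lemma 3.5(b) and (c) give $k_a(k_a+K)\ge K(1+m)$, which proves the last claim.

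Place mass $\theta_c/j_c$ at the point $(\chi_a,k_a)$ for every $c\in C$ and $a\in J_c$, and place mass $g$ at $(1,1)$. The total mass is $\Theta$. By Lemma 3.5(a), the two coordinates have integrals $m$ and $K$. Thus $m\le K\le\Theta$.

Every point $(\chi,k)$ used satisfies $\chi(k+K)>K(1+m)$. For $(1,1)$ this holds because it dominates the other points. The Cauchy–Schwarz inequality gives $m\cdot K(1+\Theta)>\Theta^2K(1+m)$. Therefore
$$\frac{\Theta^2}{1+\Theta}<\frac m{1+m}\le\frac\Theta{1+\Theta},$$
and so $\Theta<1$. With $s=1/(1+m)$, the first inequality also gives
$$2s\le1+\sigma\,\frac{1+2\Theta}{1+\Theta}\le1+\frac{3\sigma}2 .$$

Note that $1/r=s(1+1/\omega)$. If $\omega\ge1$ we are done. If $\omega<1$, then
$$\frac1\omega=sK(1+\omega)\le2s\Theta\le1+\frac{\sigma(1-3\sigma)}2\le\frac{25}{24},$$
and consequently
$$\frac1r\le\Big(1+\frac{3\sigma}2\Big)\Big(1+\frac{\sigma(1-3\sigma)}4\Big)\le1+\frac{7\sigma}4 .\qquad∎$$

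### 3.3 An improving deletion

Since $G$ is connected, some $b\in C$ has $J_b\neq\emptyset$. Choose such a $b$ with $k_b$ smallest. Write $J,j,\theta,\langle\cdot\rangle$ for $J_b,j_b,\theta_b,\langle\cdot\rangle_b$. Products of vectors inside $\langle\cdot\rangle$ are taken coordinatewise. Let
$$\delta=\frac\theta{1-\theta}=\frac{\lambda j}\Delta=\frac j{d+\beta},\qquad z_a=\chi_a-\chi_b,\qquad w_a=k_a-k_b\qquad(a\in J).$$
By Lemma 3.5, $z>0$, $\ \langle z\rangle=(1-\theta)\langle\chi\rangle$ and $\langle w\rangle=(1-\theta)\langle k\rangle$.

Let $H$ be the graph obtained when $b$ deletes all of her edges to $J$. It has no isolated vertex. Indeed, a vertex $a\in J$ of degree one would have $y_a=\beta(1+y_b)\ge y_b$, since $\gamma y_b\le1$, and this contradicts (8). Define
$$M^\circ=M-\lambda\sum_{a\in J}(e_b-\beta e_a)(e_b-\beta e_a)^T .$$
By (1), this is the matrix of $H$ plus a nonnegative diagonal matrix supported on $J$. Define $y^\circ,Q^\circ,\psi^\circ,k^\circ,K^\circ$ from $M^\circ$ as before. Equations (9) and (10), and the identities for $k$ and $K$ in Lemma 3.5(a), remain valid with $J_b$ empty. In particular $\psi^\circ_b=1$ and $K^\circ\ge g>0$. Let $S$ be the $J\times J$ block of $\beta(Q^\circ)^{-1}$. Its entries are nonnegative.

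**Lemma 3.7.** *The following hold.*

(a) *$\langle zk^\circ\rangle\le K^\circ(P-\langle\chi\rangle)$.*

(b) *$K-K^\circ=\delta\langle wk^\circ\rangle$, and $k^\circ=k+Sw$ on $J$.*

(c) *$\Theta-\theta-K^\circ\ge0$, and $\delta\langle z(1-k^\circ)\rangle^2\le(\Theta-\theta-K^\circ)\langle z\,Sz\rangle$.*

*Proof.* (a) The vertices $v$ and $b$ are symmetric in $M^\circ$, so $y^\circ_v=y^\circ_b$. Call this value $Y^\circ$. Multiply $M^\circ(y^\circ-y)=(M-M^\circ)y$ by $(\psi^\circ+K^\circ e_v)^T$. By (10),
$$\frac{Y^\circ-Y}{Y-y_0}=\frac{\delta\langle zk^\circ\rangle}{K^\circ}.$$
By the maximum principle, $y^\circ$ is at most the corresponding vector of $H$. The move of $b$ is not improving, so $dY^\circ\le(d+j)y_b$. Therefore
$$d\,\frac{Y^\circ-Y}{Y-y_0}\le j(1+m)-(d+j)\theta\langle\chi\rangle\le d\delta\,(P-\langle\chi\rangle),$$
because $j(1+m)=d\delta P$ and $(d+j)\theta\ge d\delta$.

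(b) By (10),
$$\psi^{\circ T}(M-M^\circ)\psi=K(\Delta-K^\circ)-K^\circ(\Delta-K)=\Delta(K-K^\circ).$$
The left side equals $\lambda j\langle wk^\circ\rangle$, which gives the first identity. Next,
$$Q^\circ(\psi^\circ-\psi)=(M-M^\circ)\psi=\lambda\sum_{a\in J}w_a(e_b-\beta e_a).$$
Since $Q^\circ e_b=\Delta e_b$, solving this system and restricting to $J$ gives the second identity.

(c) Let $f=\psi^\circ-e_b-\sum_{c\in C\setminus\{b\}}(1-\theta_c)e_c$. Then $Q^\circ f=\sum_{c\in C\setminus\{b\}}(1-\theta_c)\mathbf 1_{J_c}$. Using $(1-\theta_c)\lambda j_c=\Delta\theta_c$, we get
$$0\le f^TQ^\circ f=\Delta\sum_{c\in C\setminus\{b\}}\theta_c\big(1-\langle k^\circ\rangle_c\big)=\Delta(\Theta-\theta-K^\circ).$$
Extend $z$ by zero outside $J$. Then $z^Tf=\lambda j\langle z(1-k^\circ)\rangle$ and $z^T(Q^\circ)^{-1}z=\lambda j\langle z\,Sz\rangle$. The claim is the Cauchy–Schwarz inequality $(z^Tf)^2\le(z^T(Q^\circ)^{-1}z)(f^TQ^\circ f)$. ∎

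We now finish the proof of Theorem 3.1.

**Case 1: $b$ is the only vertex of $C$ with a neighbour outside $C$.** Then $\psi^\circ=\mathbf 1_C$, so $k^\circ=1$ on $J$ and $K^\circ=g=\Theta-\theta$. Also $K=g+\theta\langle k\rangle\ge\Theta\langle k\rangle$. Lemma 3.5(c) and the Cauchy–Schwarz inequality give $\langle\chi\rangle(\langle k\rangle+K)\ge KP$. Hence
$$P-\langle\chi\rangle\le\langle\chi\rangle\langle k\rangle/K\le\langle\chi\rangle/\Theta .$$
Lemma 3.7(a) now gives $1-\theta\le1-\theta/\Theta$. This contradicts $\Theta<1$.

**Case 2: there are at least two such vertices.** By the choice of $b$, we have $k_b\le K/2$. Lemma 3.6 gives $w\ge0$, and hence $k^\circ\ge k\ge\omega K$ on $J$.

Let $\hat r=\langle\chi k\rangle/K$. We claim that
$$\hat r\ge P-\langle\chi\rangle,\qquad K\hat r\ge\langle\chi\rangle^2,\qquad \hat r\ge r .\tag{11}$$
The first inequality is the average of Lemma 3.5(c), and the second follows from $k\ge\chi$. For the third, we check that $\chi_ak_a\ge(\omega K)^2$ for each $a\in J$. This is clear if $\chi_a\ge\omega K$. Otherwise $\chi_ak_a\ge K(1+m-\omega K)=(\omega K)^2$.

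Consider the linear functional
$$F(f)=\langle z\,Sf\rangle+\delta\hat r\langle fk^\circ\rangle$$
on vectors indexed by $J$. Lemma 3.7(a) and (11) give $\langle zk^\circ\rangle\le\hat rK^\circ$. By Lemma 3.7(b), the two sides of this inequality are
$$\langle zk^\circ\rangle=K\hat r-\theta\langle\chi\rangle\langle k\rangle+\langle z\,Sw\rangle,\qquad \hat rK^\circ=K\hat r-\delta\hat r\langle wk^\circ\rangle .$$
Therefore
$$F(w)\le\theta\langle\chi\rangle\langle k\rangle .\tag{12}$$
We will contradict (12) by bounding $F$ from below.

First,
$$F(w)\ge\delta\hat r\langle wk\rangle\ge\delta\hat r(1-\theta)\langle k\rangle^2=\theta\hat r\langle k\rangle^2 .$$
Together with (11) and (12), this shows that
$$r\le\langle\chi\rangle/\langle k\rangle\le1 .\tag{13}$$

Second, $F(z)\ge\langle z\,Sz\rangle+\delta\langle zk^\circ\rangle^2/K^\circ$. Write $\langle z\rangle=\langle z(1-k^\circ)\rangle+\langle zk^\circ\rangle$, and apply Lemma 3.7(c) and the Cauchy–Schwarz inequality. This gives $\delta\langle z\rangle^2\le(\Theta-\theta)F(z)$. Since $\Theta-\theta\le\Theta(1-\theta)$, we obtain
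$$F(z)\ge\theta\langle\chi\rangle^2/\Theta .\tag{14}$$

Next we split $w$ into a multiple of $z$ and a nonnegative remainder. Let
$$t=\frac{2\omega(1-r)}{2\omega-r}\in[0,1),\qquad \Lambda=(1-t)\frac{\langle k\rangle}{\langle\chi\rangle},\qquad \tilde w=w-\Lambda z .$$
By (13), $\Lambda\le(1-t)/r=1-t/(2\omega)$. Since $\Lambda\chi_b=(1-t)k_b$ and $\chi_a\le k_a$,
$$\tilde w_a=k_a-\Lambda\chi_a-tk_b\ge\frac t{2\omega}\,\omega K-\frac{tK}2=0 .$$
Also $\langle\tilde w\rangle=t(1-\theta)\langle k\rangle$. By (11), $\hat r\,\omega K=\sqrt{\hat rr}\sqrt{K\hat r}\ge r\langle\chi\rangle$. Therefore
$$F(\tilde w)\ge\delta\hat r\,\omega K\langle\tilde w\rangle\ge\theta\,t\,r\langle\chi\rangle\langle k\rangle .\tag{15}$$

Substituting (14) and (15) into $F(w)=\Lambda F(z)+F(\tilde w)$ and using (12), we get $(1-t)/\Theta+tr\le1$. With the value of $t$, this is
$$\Big(1-\frac1{2\omega}\Big)\frac\sigma{1-\sigma}\le\frac{(1-r)^2}r .$$
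The right side is decreasing in $r$ on $(0,1]$. So Lemma 3.6 gives
$$\frac{23}{48}\cdot\frac\sigma{1-\sigma}\le\frac{(7\sigma/4)^2}{1+7\sigma/4}.$$
As $\sigma>0$, this means $588\sigma^2-427\sigma+92\le0$. But $427^2=182329<216384=4\cdot588\cdot92$, so the quadratic is positive everywhere. This contradiction proves Theorem 3.1. ∎

## 4 Non-complete Equilibria

We now show that the bound $1/n$ is asymptotically exact.

**Theorem 4.1.** *Let $q$ be uniform. For every $\varepsilon>0$ there is an $n_0$ with the following property. If $n\ge n_0$ and $(1+\varepsilon)/n\le\alpha\le1-\varepsilon$, then some non-complete graph on $n$ vertices, consisting of two cliques with one common vertex, is an equilibrium in the add-delete-model.*

If the theorem failed, it would fail along a sequence of pairs $(n,\alpha)$ with $n\to\infty$. Passing to a subsequence, we may assume that $\beta\to\beta_0\ge\varepsilon$ and $\gamma n\to c\in[1+\varepsilon,\infty]$. It is enough to find an equilibrium for all large $n$ in such a sequence. All asymptotic notation in this section refers to this sequence. Note that $\gamma$ is bounded.

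### 4.1 Choosing the sizes

Let $V$ be the disjoint union of $A$, $B$ and $\{h\}$, where $|A|=\ell$ and $|B|=L=n-1-\ell$. Let $G$ be the union of the cliques on $A\cup\{h\}$ and $B\cup\{h\}$. Fix $a\in A$ and use the notation of Section 2 with $v=a$. The subscripts $A$ and $B$ denote the common values on $A\setminus\{a\}$ and on $B$; by symmetry $y_a=y_A$. The equations for $y$ and $\phi$ are
$$
\begin{gathered}
(1+\gamma\ell)y_A=(1+\gamma L)y_B=1+y_h,\qquad \lambda(n-1)y_h=1+\ell y_A+Ly_B,\\
(2+\gamma\ell)\phi_A=1+\phi_h,\qquad(1+\gamma L)\phi_B=\phi_h,\\
\lambda(n-1)\phi_h=1+(\ell-1)\phi_A+L\phi_B .
\end{gathered}\tag{16}
$$
Put $\zeta=1/(1+\gamma\ell)$ and
$$W_h=\kappa-u_h\xi_h,\qquad W_B=\kappa-u_B\xi_B,\qquad W^*=W_B+\beta(\phi_h-\phi_B)(\eta_h-\eta_B).$$
In view of (5), $W_h$ and $W_B$ approximate the value to $a$ of a link to $h$ and of a link to a vertex of $B$. The quantity $W^*$ applies when that vertex of $B$ drops $h$ in the same move.

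**Lemma 4.2.** *There are a constant $c_0>0$ and a choice of $\ell\to\infty$ with $\limsup\ell/n<1/2$ such that, for large $n$:*

(a) *$\beta-\zeta\ge c_0$, $\ \eta_B\ge c_0\zeta$, $\ 1/\zeta=O(\sqrt n)$ and $\gamma\phi_h=o(\zeta)$;*

(b) *$\zeta\eta_h<\eta_B<\eta_h<1$;*

(c) *$W_h\ge c_0\zeta$ and $W_B\le W^*\le-c_0\zeta$.*

*Proof.* Suppose first that $c<\infty$, so that $\gamma\to0$. Take $\ell=\lfloor\tau n\rfloor$ for a constant $\tau\in(0,1/2)$. By (16), the quantities below converge, and their limits satisfy
$$\zeta=\frac1{1+c\tau},\qquad \eta_B=\frac{1+c\tau}{1+c(1-\tau)},\qquad \eta_h=\tau+(1-\tau)\eta_B,\qquad \rho=\phi_A,$$
$$(2+c\tau)\phi_A=1+\phi_h,\qquad \big(1+c(1-\tau)\big)\phi_B=\phi_h,\qquad \phi_h=\tau\phi_A+(1-\tau)\phi_B .$$
These limits extend continuously to $\tau\in[0,1/2]$, with $\phi_B\le\phi_h\le\phi_A<1$. For $0<\tau<1/2$ we have $1/(1+c)<\eta_B<1$, which gives (b). Part (a) is immediate.

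At $\tau=0$ we have $W_h=\frac12-\frac c{1+c}$, which is negative because $c>1$. At $\tau=1/2$ we have $W_h=1-\phi_A>0$. Let $\tau_0$ be the largest zero of $W_h$ in $(0,1/2)$. For the limits,
$$W_h-W^*=u_h(\eta_h-\eta_B)+\xi_h(\phi_h-\phi_B),$$
and this is positive at $\tau_0$. So (c) holds for any fixed $\tau$ slightly larger than $\tau_0$.

Now suppose that $c=\infty$. Let $\tau=2/(2+\beta_0)$ and $\ell=\lfloor\sqrt{\tau n/\gamma}\rfloor$. Then $\ell\to\infty$, $\ \ell=o(n)$, $\ \zeta\to0$ and $1/(\gamma n)\sim\tau\zeta^2$. From (16),
$$y_A\sim\zeta,\qquad y_B\sim\frac1{\gamma n},\qquad y_h\sim\frac{1+2/\gamma}{\lambda n}=\frac{1+\beta}{\gamma n},\qquad \phi_A\sim\zeta,\qquad \phi_B\le\phi_h=O(\zeta^2).$$
Thus $\eta_B\sim\tau\zeta$, $\ \eta_h\sim(1+\beta_0)\tau\zeta$ and $\rho\sim\beta_0\zeta$. This gives (a) and (b). Since $\kappa-u_t\xi_t=u_t\eta_t+\beta\phi_t-\rho$, we also get
$$W_h\sim\frac{\beta_0^2}{2+\beta_0}\,\zeta,\qquad W_B\le W^*\sim-\frac{\beta_0^2}{2+\beta_0}\,\zeta .\qquad∎$$

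### 4.2 Checking the moves

Let $G'$ result from a move. Suppose that all neighbours of some vertex in $G'$ have degree at least $\ell$, and take potentials with respect to that vertex. Among the other vertices, the largest potential is attained at one of these neighbours, say $t$. It satisfies $\lambda d'_t\phi'_t\le1+(d'_t-1)\phi'_t$. Hence
$$\phi'_s\le\zeta\ \text{ for all other vertices } s,\qquad \kappa'\ge\beta(\beta-\zeta)\ge\beta c_0 .\tag{17}$$
This always applies to the player who moves, and it also applies in $G$ itself.

**Lemma 4.3.** *Suppose that $G'$ differs from $G$ in $O(1)$ edges at $a$, and in the deletion of $O(1/\zeta)$ edges at one vertex of $B$. With potentials taken with respect to $a$, we have $\kappa'=\kappa+o(\zeta)$, and $\phi'_t=\phi_t+o(\zeta)$ uniformly for $t\in B\cup\{h\}$.*

*Proof.* Only $O(\sqrt n)$ edges change, so (17) applies to $a$ in both graphs. On $V\setminus\{a\}$ we have $\phi-\phi'=R'f$, where $f=(M'-M)\phi$. A changed edge at $a$ contributes $O(1)$ to $\|f\|_1$, and any other changed edge contributes $O(\zeta)$. So $\|f\|_1=O(1)$.

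In $G'$, each $t\in B\cup\{h\}$ has at least $n/3$ neighbours $s\in B$, and each of these has $\gamma d'_s\ge1/3$. The first form of (1) then gives $x^TM'x\ge\Omega(n)\,x_t^2$ for every vector $x$. Taking $x=R'e_t$, extended by zero, shows that $R'_{tt}=O(1/n)$. By (4), $\phi_t-\phi'_t=O(1/n)=o(\zeta)$.

Finally, (3) gives $\sum_{i\in\Gamma'(a)}(\phi_i-\phi'_i)=\sum_{s\ne a}\phi'_sf_s=O(\zeta)$. The sets $\Gamma(a)$ and $\Gamma'(a)$ differ in $O(1)$ vertices, so $\rho'=\rho+O(\zeta/\ell)$. ∎

We now apply Lemma 2.1 to each type of player.

*The player $h$.* She can only delete edges. By Lemma 4.2(b), every neighbour $t$ has $y_t>\zeta y_h$. So, with respect to $h$, we have $u'_t\xi_t\le\beta(\beta-\zeta)\le\kappa'$. No term of (5) is positive.

*The player $a\in A$.* Each deleted edge to $A$ has $\xi_t<0$, and so contributes at most $-\beta c_0$ to (5). The edge to $h$ and a new edge to $B$ contribute $O(1)$. An improving move therefore changes only $O(1)$ edges. By Lemma 4.3, deleting $ah$ then contributes $-W_h+o(\zeta)$, and adding an edge to $B$ contributes $W_B+o(\zeta)$. All contributions are negative, so the move is not improving.

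*A player $b\in B$.* Every neighbour $t$ has $y_t\ge y_b$, so each deletion contributes at most $-\beta c_0$ to (5) for $b$. An improving move must therefore add an edge, say to $a$. This edge contributes at most $1+1/\eta_B$. If $J$ is the set of neighbours that $b$ drops, it follows that $|J|\eta_B=O(1)$ and $|J|=O(1/\zeta)$.

We now evaluate (5) for $a$, using Lemmas 4.2 and 4.3.

- The new edge contributes $W_B+o(\zeta)$.
- A deleted edge $bt$ with $t\in B$ contributes $\beta\gamma\eta_B(\phi'_b+\phi'_t)$. These terms sum to $o(\zeta)$.
- If $bh$ is deleted, it contributes $\beta(\phi_h-\phi_B)(\eta_h-\eta_B)+o(\zeta)$.

The total is at most $W^*+o(\zeta)<0$. So $a$ loses PageRank, and the move is not improving.

Hence $G$ is an equilibrium, and Theorem 4.1 follows. ∎

## 5 The Model without Deletions

When deletions are forbidden, a graph is an equilibrium exactly if one of any two non-adjacent vertices refuses the other. The threshold is then much lower.

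**Theorem 5.1.** *Let $q$ be uniform and forbid deletions. If $\alpha\le1/(4n^3)$, then every connected equilibrium on $n$ vertices is complete. If $n$ is sufficiently large and $\alpha=300/n^3$, then there is a connected non-complete equilibrium on $n$ vertices.*

*Proof.* Fix a vertex $v$ of a connected graph. Let $x=Re_w$, extended by $x_v=0$. The first form of (1), applied along a shortest path from $w$ to $v$, gives $R_{ww}=x^TMx\ge R_{ww}^2/\operatorname{dist}(w,v)$. With $D=\sum_sd^-_s\le n^2$, equations (3) and (4) yield
$$R_{ww}\le\operatorname{dist}(w,v),\qquad u_w\le\alpha R_{ww}D .\tag{18}$$

Let $\alpha\le1/(4n^3)$. By (18), all potentials are at least $1-\alpha n^3\ge3/4$. So $U\ge3\alpha D/4$ by (3). If $a$ is at distance two from $v$, then
$$u_a\big((d+1)\xi_a-u_a\big)\le du_a^2\le d\alpha^2R_{aa}^2D^2\le2\alpha n^3\cdot\alpha R_{aa}D<R_{aa}U .$$
By Lemma 2.2, no vertex refuses a vertex at distance two. Every connected non-complete graph has such a pair, so it is not an equilibrium.

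Now let $\alpha=300/n^3$. Join a clique $A$ of size $\lfloor n/3\rfloor$ by one edge to a clique $B$ on the remaining vertices. This type of graph also appears among the examples of [1]. We show that every $v\in A$ refuses each of its non-neighbours $a\in B$.

By (18), all potentials, with respect to any vertex, are $1-O(1/n)$. Since $\eta\ge\phi$, the vector $y$ is constant up to a factor $1+O(1/n)$. From $\gamma\sum_sd_sy_s=n$ and $\sum_sd_s\sim5n^2/9$, we get $\gamma y_s\sim9/(5n)$.

Summing $My=\mathbf 1$ over $A$ shows that $y$ drops by $(2/15+o(1))n$ across the joining edge. Summing (2) over $B$ shows that $\phi$ drops by $(4/9+o(1))\gamma n^2$ across it. In either clique $X$, the equation at a vertex $s\in X$ gives
$$\sum_{t\in X}(y_s-y_t)=O(n),\qquad \sum_{t\in X}(\phi_s-\phi_t)=O(\gamma n^2).$$
So within a clique, $y$ varies by $O(1)$ and $\phi$ varies by $O(\gamma n)$. Uniformly in $v$ and $a$, we obtain
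$$\xi_a\sim\tfrac2{27}\gamma n^2,\qquad u_a\sim\tfrac49\gamma n^2,\qquad U\sim\tfrac59\gamma n^2,\qquad R_{aa}\le3 .$$
The left side of (6) is asymptotic to $\frac8{729}\gamma^2n^5\sim\frac{2400}{729}\gamma n^2$. The right side is at most $(\frac{20}9+o(1))\gamma n^2$, which is smaller. Hence $v$ refuses $a$. ∎

## 6 Conclusion

For uniform jumps, connected non-complete equilibria of the add-delete-model first appear at $\alpha=(1+o(1))/n$. Stability at a single value $\alpha\le1/n$ already implies the conclusion that [1] derived from stability at all values. On the other hand, no fixed $\alpha$ forces large connected equilibria to be complete.

Our lower bound uses the uniformity of $q$, beginning with the inequality $y\ge\mathbf 1$. It also uses the deletion of several edges in one move. We do not know the threshold when $q$ is arbitrary, or when a player may change only one edge at a time.
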